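\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{mmt}{Measurable minimax theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\val}{val}

\begin{document}

\title[Risk-sensitive piecewise deterministic games]
{A short proof of the saddle-point theorem for risk-sensitive finite-horizon
piecewise deterministic Markov games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of Golui's theorem on risk-sensitive
finite-horizon zero-sum games for piecewise deterministic Markov processes
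with Borel state space and unbounded rates. We assume a drift function that
dominates the jump rates and whose logarithm, with a horizon-dependent
constant, dominates the costs, together with the usual compactness and
continuity conditions. The game then has a value and a randomized Markov
saddle point among all feedback strategies. The Shapley equation is solved by
one monotone iteration below an explicit barrier, and a second barrier of the
same form justifies the verification. No truncated model and no extended
Feynman--Kac formula is used. Golui's second drift condition is needed only
for the uniqueness of the solution in the weighted class.
\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper concerns two-person zero-sum games over a finite horizon in which
the state follows a piecewise deterministic Markov process and the cost is
evaluated by an exponential utility. Golui \cite[Theorem 4.2]{G} showed, under
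drift, growth and compactness-continuity conditions, that the Shapley equation
of such a game has a unique solution in a weighted class, that this solution
gives the value, and that there is a Markov saddle point. Our aim is to prove
the whole of this theorem by a shorter route.

A piecewise deterministic process moves along a flow between random jumps; see
Davis \cite{D}. The players control the intensity and the destination of the
jumps, and a constant flow gives a pure jump game. Discounted risk-neutral
games for these processes are treated in \cite{CD}.

For the risk-sensitive finite-horizon criterion, pure jump control problems
with bounded data were solved in \cite{GS}, and games with unbounded jump
rates and bounded costs in \cite{W}. Guo, Liu and Zhang \cite{GLZ} allowed
unbounded costs for one controller on a countable space. They pass to the
limit in truncated models and verify the result by a Feynman--Kac formula,
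which they justify with a second drift function; see \cite{HLG} for the
piecewise deterministic version. The works closest to ours are \cite{G} and
the pure jump game of Zhang, Guo and Xia \cite{ZGX}. Both use this formula,
and both construct the solution in three stages: bounded data, nonnegative
costs, and costs of either sign. For one controller and nonnegative costs, Guo
and Zhang \cite{GZ20} avoid the Feynman--Kac formula by a reduction to discrete
time, and obtain the value as a minimal solution by value iteration.

Here we work with the unbounded model from the start. Let $W$ be the drift
function transported along the flow and normalized so that the cost rate
satisfies $|c|\le\eta\ln W$, where $\eta=1/(2T+2)$ and $T$ is the horizon. The
proof rests on the function
\[
 w(t,x)=e^{\rho(T-t)}\,W(t,x)^{\eta(1+T-t)},
\]
where $\rho$ is the drift constant. Differentiating the exponent produces the
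term $-\eta\ln W$, which absorbs the cost, and concavity preserves the drift
inequality. So $w$ is a supersolution of the Shapley equation, and a monotone
iteration started at zero converges below it (Proposition \ref{exist}). The
exponent is at most $1/2$, so it can be doubled. This gives an $L^2$ bound at
the jump times, which is all that the verification needs (Theorem
\ref{compare}). As a by-product, the value and the saddle point exist without
the second drift condition of \cite{G}.

The tools around the barrier are known. Monotone iteration after adding a
state-dependent rate to both sides of the equation is the method used for
risk-neutral games by Guo and Zhang \cite{GZ17}. Conditioning on one jump at a
time is classical \cite{D,GZ20}. Bounds by a variable power of a drift
function occur in the discounted problem \cite{GL}, and the continuity argument
in Lemma \ref{ham} is that of \cite[Lemma 8.3.7]{HL}. Apart from textbook
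analysis, we quote without proof only the construction of the process and the
measurable minimax theorem for one-shot games.

Section 2 describes the game. Section 3 contains the barriers, non-explosion
and a comparison theorem. Section 4 solves the Shapley equation and proves the
main result, Theorem \ref{main}.

\section{The game model}

Fix a horizon $T>0$ and a risk-sensitivity coefficient $\lambda\in(0,1]$. The
model is that of \cite{G}, restricted to $[0,T]$. Its data are as follows.
\begin{itemize}
\item The state space $S$ and the action spaces $A$, $B$ are Borel spaces. The
sets $A(t,x)\subset A$ and $B(t,x)\subset B$ of admissible actions are
nonempty, and
\[
 K:=\{(t,x,a,b):t\in[0,T],\ x\in S,\ a\in A(t,x),\ b\in B(t,x)\}
\]
is Borel.
\item The transition rate $q(dy|t,x,a,b)$ is a signed kernel on $S$ given $K$
with total mass zero. Its restriction $\tilde q(dy|t,x,a,b)$ to
$S\setminus\{x\}$ is nonnegative and has finite mass $q(t,x,a,b)$.
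\item The flow $\phi:S\times\mathbb R\to S$ is Borel and continuous in time,
with $\phi(x,0)=x$ and $\phi(x,s+t)=\phi(\phi(x,s),t)$. The \emph{flow line}
from $(s,x)$ is the curve $t\mapsto(t,\phi(x,t-s))$, $s\le t\le T$.
\item The cost rate $c$ on $K$ and the terminal cost $g(T,\cdot)$ on $S$ are
real-valued and Borel. Player 1 maximizes and player 2 minimizes.
\end{itemize}
Write $P(Y)$ for the set of probability measures on $Y$. When $(a,b)$ is
replaced by $(\mu,\nu)\in P(A(t,x))\times P(B(t,x))$ in a function or kernel on
$K$, we mean its integral against $\mu\otimes\nu$.

A play from $(s,x)$ consists of jump times $T_0=s,T_1,T_2,\dots$ and post-jump
states $X_0=x,X_1,X_2,\dots$. The state is $\xi_t=\phi(X_k,t-T_k)$ for
$T_k\le t<T_{k+1}$, and $\omega_k=(T_0,X_0,\dots,T_k,X_k)$ is the history at the
$k$th jump. If no jump occurs in $(T_k,T]$, the later jump times are set to
$\infty$ and the later marks to a cemetery point.

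\begin{definition}
A \emph{feedback strategy} $\pi^1\in\Pi^1$ is a sequence of Borel stochastic
kernels $\pi^1_k(da|\omega_k,t)$, $T_k<t\le T$, concentrated on
$A(t,\phi(X_k,t-T_k))$. At a time $t\in(T_k,T_{k+1}]$, player 1 uses the mixed
action $\pi^1_t:=\pi^1_k(\cdot|\omega_k,t)$. The strategy is \emph{Markov},
written $\pi^1\in\Pi^1_m$, if
$\pi^1_k(\cdot|\omega_k,t)=\pi^1(\cdot|\phi(X_k,t-T_k),t)$ for a single kernel
$\pi^1(da|x,t)$. The classes $\Pi^2$ and $\Pi^2_m$ are defined in the same way.
\end{definition}

Given a pair $(\pi^1,\pi^2)$ and a history $\omega_k$ with $T_k\le T$, put
\[
 z_t:=\phi(X_k,t-T_k),\qquad
 \sigma_t:=\big(t,z_t,\pi^1_k(\cdot|\omega_k,t),\pi^2_k(\cdot|\omega_k,t)\big).
\]
Assumption \ref{A1}(ii) below makes $q(\sigma_t)$ bounded on $(T_k,T]$. The law
$P=P^{\pi^1,\pi^2}_{(s,x)}$ of the play, with expectation $E$, is obtained by
the Ionescu-Tulcea theorem from
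\begin{equation}\label{law}
\begin{split}
 P(T_{k+1}\in dt,\,X_{k+1}\in dy\mid\omega_k)
   &=e^{-\int_{T_k}^tq(\sigma_v)dv}\,\tilde q(dy|\sigma_t)\,dt,
   \quad T_k<t\le T,\\
 P(T_{k+1}>T\mid\omega_k)&=e^{-\int_{T_k}^Tq(\sigma_v)dv}.
\end{split}
\end{equation}
This is the law that \cite{G} specifies through its compensator; see \cite{J}.
Lemma \ref{nonexp} shows that there are almost surely finitely many jumps in
$[s,T]$. We may therefore define
\[
 J^{\pi^1,\pi^2}(s,x):=E\exp\Big(\lambda\int_s^Tc(t,\xi_t,\pi^1_t,\pi^2_t)\,dt
   +\lambda g(T,\xi_T)\Big).
\]
The risk-sensitive criterion is
$\mathscr J^{\pi^1,\pi^2}:=\lambda^{-1}\ln J^{\pi^1,\pi^2}$.

\begin{definition}
The game has the \emph{value} $\mathscr J^*(0,x)$ if, for every $x\in S$, both
$\sup_{\Pi^1}\inf_{\Pi^2}$ and $\inf_{\Pi^2}\sup_{\Pi^1}$ of
$\mathscr J^{\pi^1,\pi^2}(0,x)$ equal this number. A pair
$(\pi^{*1},\pi^{*2})$ is a \emph{saddle-point equilibrium} if moreover
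\[
 \inf_{\pi^2\in\Pi^2}\mathscr J^{\pi^{*1},\pi^2}(0,x)=\mathscr J^*(0,x)
 =\sup_{\pi^1\in\Pi^1}\mathscr J^{\pi^1,\pi^{*2}}(0,x),\qquad x\in S.
\]
\end{definition}

\section{Preliminaries}

The first assumption below is in force for the rest of the paper. The second is
used only in part (c) of Theorem \ref{main}.

\begin{assumption}\label{A1}
There are a Borel function $V:S\to[1,\infty)$ and constants $\rho_1,b_1\ge0$,
$\kappa>0$, $M_2\ge1$ such that, for all $(t,x,a,b)\in K$,
\begin{enumerate}[(i)]
\item $\int_SV(\phi(y,T-t))\,q(dy|t,x,a,b)\le\rho_1V(\phi(x,T-t))+b_1$;
\item $q(t,x,a,b)\le\kappa V(\phi(x,T-t))$;
\item $e^{2(T+1)|c(t,x,a,b)|}\le M_2V(\phi(x,T-t))$ and
$e^{2(T+1)|g(T,x)|}\le M_2V(x)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
There are a Borel function $V_1:S\to[1,\infty)$ and constants $\rho_2,b_2>0$,
$M_3\ge1$ such that $V^2\le M_3V_1$ and, for all $(t,x,a,b)\in K$,
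\[
 \int_SV_1^2(\phi(y,T-t))\,q(dy|t,x,a,b)\le\rho_2V_1^2(\phi(x,T-t))+b_2.
\]
\end{assumption}

These conditions are contained in Assumptions 3.1 and 3.2 of \cite{G}. The
exhausting sets of Assumption 3.1(ii) there will not be needed.

Put $W(t,x):=M_2V(\phi(x,T-t))$ and $\eta:=1/(2T+2)$. Then, on $K$,
\begin{equation}\label{bounds}
 q(t,x,a,b)\le\kappa W,\qquad |c|\le\eta\ln W\le W,\qquad
 |g(T,\cdot)|\le\eta\ln W(T,\cdot).
\end{equation}
Call a Borel function $U\ge1$ on $[0,T]\times S$ a \emph{drift function} if it
is constant on each flow line and, for some constant $\rho_U\ge0$,
\[
 \int_SU(t,y)\,q(dy|t,x,a,b)\le\rho_UU(t,x)\quad\text{on }K.
\]
By \eqref{bounds}, such a function satisfies
\begin{equation}\label{integ}
 \int_SU(t,y)\,\tilde q(dy|t,x,a,b)\le(\rho_U+\kappa W(t,x))\,U(t,x).
\end{equation}
The flow property and Assumption \ref{A1}(i) show that $W$ is a drift function,
with $\rho_W=\rho:=\rho_1+b_1$.

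Let $B_V$ be the space of Borel functions $u$ on $[0,T]\times S$ with $u/W$
bounded. We call a Borel function $u$ \emph{absolutely continuous} if its
restriction to every flow line is so, and we write $L^\phi u$ for its derivative
along flow lines. Relations involving $L^\phi u$ are understood to hold almost
everywhere on each flow line. Let $\mathbb B^{ac}_V$ consist of the absolutely
continuous functions in $B_V$, and $\mathbb B^{ac}_{V,V_1}$ of those that also
satisfy $|L^\phi u(t,x)|\le CV_1(\phi(x,T-t))$ for some constant $C$. For a
function $f$ on $K$, set
\[
 \mathcal A^fu(t,x,a,b):=f(t,x,a,b)\,u(t,x)+\int_Su(t,y)\,q(dy|t,x,a,b).
\]

\begin{lemma}[Barriers]\label{barrier}
Let $U$ be a drift function, and let $\alpha,\beta\ge0$ satisfy
$\alpha+\beta T\le1$. Define
\[
 h(t,x)=h[U,\alpha,\beta](t,x):=e^{\rho_U(T-t)}\,U(t,x)^{\alpha+\beta(T-t)}.
\]
Then $h$ is absolutely continuous, $U^\alpha\le h\le e^{\rho_UT}U$, and
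$L^\phi h+\mathcal A^fh\le0$ on $K$ for every $f\le\beta\ln U$.
\end{lemma}

\begin{proof}
Fix $(t,x,a,b)\in K$ and put $\theta=\alpha+\beta(T-t)\in[0,1]$, which gives
the two bounds on $h$. By concavity,
\[
 U(t,y)^\theta-U(t,x)^\theta
 \le\theta\,U(t,x)^{\theta-1}\big(U(t,y)-U(t,x)\big).
\]
Integrating against $\tilde q(dy|t,x,a,b)$ gives
$\int_Sh(t,y)\,q(dy|t,x,a,b)\le\rho_Uh(t,x)$. Since $U$ is constant on flow
lines, $h$ is smooth along them and $L^\phi h=-(\rho_U+\beta\ln U)h$. Add the
two relations.
\end{proof}

For the rest of this section, fix $(s,x)$ and
$(\pi^1,\pi^2)\in\Pi^1\times\Pi^2$. We say that an inequality holds
\emph{under} $(\pi^1,\pi^2)$ if, for every history $\omega_k$ with $T_k\le T$,
it holds at $\sigma_t$ for almost every $t\in(T_k,T]$. Put $\tau_k:=T_k\wedge T$
and
\[
 Z_k(f,u):=\exp\Big(\int_s^{\tau_k}f(t,\xi_t,\pi^1_t,\pi^2_t)\,dt\Big)\,
 u(\tau_k,\xi_{\tau_k}).
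\]

\begin{lemma}[One jump]\label{onejump}
Let $f$ be Borel with $f/W$ bounded, and let $u$ be absolutely continuous with
$u/U$ bounded for some drift function $U$. If $L^\phi u+\mathcal A^fu\le0$
under $(\pi^1,\pi^2)$, then
\[
 E[Z_{k+1}(f,u)\mid\omega_k]\le Z_k(f,u),\qquad k\ge0.
\]
The same holds with both inequalities reversed. In particular, if
$h=h[U,\alpha,\beta]$ is as in Lemma \ref{barrier} and $f\le\beta\ln U$, then
\begin{equation}\label{super}
 E\,Z_k(f,h)\le h(s,x),\qquad k\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Write $Z_k=Z_k(f,u)$. If $T_k>T$, then $Z_{k+1}=Z_k$. Otherwise let $r=T_k$ and
\[
 R=\exp\int_s^rf(t,\xi_t,\pi^1_t,\pi^2_t)\,dt,\qquad
 \gamma(t)=\exp\int_r^t\big(f(\sigma_v)-q(\sigma_v)\big)dv.
\]
The functions $W$ and $U$ are constant on the line $(t,z_t)$. By \eqref{bounds}
and \eqref{integ}, the quantities $f(\sigma_t)$, $q(\sigma_t)$ and
$\int_S|u(t,y)|\,\tilde q(dy|\sigma_t)$ are therefore bounded in $t$, so the
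integrals below converge absolutely. Using \eqref{law}, and then the
fundamental theorem of calculus for $\gamma(t)u(t,z_t)$, we get
\begin{align*}
 R^{-1}E[Z_{k+1}\mid\omega_k]
 &=\gamma(T)u(T,z_T)+\int_r^T\gamma(t)\int_Su(t,y)\,\tilde q(dy|\sigma_t)\,dt\\
 &=u(r,z_r)+\int_r^T\gamma(t)\,(L^\phi u+\mathcal A^fu)(\sigma_t)\,dt.
\end{align*}
Since $Z_k=R\,u(r,z_r)$, both inequalities follow. For \eqref{super}, apply the
first of them to the nonnegative variables $Z_k(f,h)$ and note that
$Z_0(f,h)=h(s,x)$.
\end{proof}

\begin{lemma}[Non-explosion]\label{nonexp}
Almost surely, $T_k>T$ for all large $k$.
\end{lemma}

\begin{proof}
Apply \eqref{super} with $f=0$ and $h=h[W,1,0]\ge W$. By Fatou's lemma,
$\liminf_kW(\tau_k,\xi_{\tau_k})<\infty$ almost surely. The events
$\{T_k\le T<T_{k+1}\}$ are disjoint, so \eqref{law} and \eqref{bounds} give
\[
 E\sum_{k\ge0}I_{\{T_k\le T\}}\,e^{-\kappa TW(T_k,X_k)}
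 \le\sum_{k\ge0}P(T_k\le T<T_{k+1})\le1.
\]
On the event that $T_k\le T$ for all $k$, the series on the left almost surely
has infinitely many terms bounded away from zero. Hence this event is null.
\end{proof}

\begin{thm}[Comparison]\label{compare}
Let $h=h[U,\alpha,\beta]$ be as in Lemma \ref{barrier}, with
$2|c|\le\beta\ln U$. Let $u$ be absolutely continuous, with
$u(T,\cdot)=e^{\lambda g(T,\cdot)}$ and $u^2\le Ch$ for some constant $C$. If
$L^\phi u+\mathcal A^{\lambda c}u\le0$ under $(\pi^1,\pi^2)$, then
$J^{\pi^1,\pi^2}(s,x)\le u(s,x)$. The same holds with both inequalities
reversed.
\end{thm}

\begin{proof}
Let $Z_k=Z_k(\lambda c,u)$. By \eqref{super},
\[
 E\,Z_k^2\le C\,E\,Z_k(2\lambda c,h)\le C\,h(s,x),
\]
so the $Z_k$ are uniformly integrable. By Lemma \ref{nonexp}, almost surely
$\tau_k=T$ for large $k$, and then $Z_k$ is the random variable in the
definition of $J^{\pi^1,\pi^2}(s,x)$. Thus $EZ_k\to J^{\pi^1,\pi^2}(s,x)$.
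Since $u/U$ is bounded, Lemma \ref{onejump} gives $EZ_k\le Z_0=u(s,x)$ in the
first case and $EZ_k\ge u(s,x)$ in the second.
\end{proof}

\section{The existence of saddle-point equilibria}

We now add the compactness and continuity conditions of
\cite[Assumption 4.1]{G}, and assume them throughout this section. Continuity
of $q$ is meant setwise, as in \cite[Assumption 4.1]{ZGX}.

\begin{assumption}\label{A3}
For each $(t,x)\in[0,T]\times S$,
\begin{enumerate}[(i)]
\item $A(t,x)$ and $B(t,x)$ are compact;
\item $q(D|t,x,a,b)$ is continuous in $(a,b)$ for every Borel set $D\subset S$;
\item $c(t,x,a,b)$ and $\int_SV(\phi(y,T-t))\,q(dy|t,x,a,b)$ are continuous in
$(a,b)$.
\end{enumerate}
\end{assumption}

We use the following standard result on one-shot games. (The graphs of
$A(\cdot)$ and $B(\cdot)$ are Borel, being projections of $K$ along compact
sections \cite[Theorem 18.18]{Ke}.)

\begin{mmt}[Fan \cite{Fan}, Nowak \cite{N}]
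Suppose that $K$ is Borel and that the sets $A(t,x)$, $B(t,x)$ are nonempty and
compact. Let $F:K\to\mathbb R$ be Borel, and continuous in $(a,b)$ for each
$(t,x)$. Then, with $\mu$ ranging over $P(A(t,x))$ and $\nu$ over $P(B(t,x))$,
\[
 \val F(t,x):=\sup_\mu\inf_\nu F(t,x,\mu,\nu)=\inf_\nu\sup_\mu F(t,x,\mu,\nu),
\]
and $\val F$ is Borel. Moreover, there is a pair
$(\pi^{*1},\pi^{*2})\in\Pi^1_m\times\Pi^2_m$ such that, for all $t,x,\mu,\nu$,
\begin{equation}\label{select}
 F(t,x,\mu,\pi^{*2}(\cdot|x,t))\le\val F(t,x)
 \le F(t,x,\pi^{*1}(\cdot|x,t),\nu).
\end{equation}
\end{mmt}

Write $Hu:=\val\mathcal A^{\lambda c}u$. The \emph{Shapley equation} is
\begin{equation}\label{shapley}
 L^\phi\varphi+H\varphi=0,\qquad\varphi(T,\cdot)=e^{\lambda g(T,\cdot)}.
\end{equation}
(Some displays in \cite{G} omit the factor $\lambda$ from the terminal
condition; the criterion requires it.) A Markov pair satisfying \eqref{select}
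for $F=\mathcal A^{\lambda c}u$ will be called a \emph{pair of selectors} for
$u$.

To make the equation monotone, put $m:=(\kappa+1)W$ and $Gu:=Hu+mu$.

\begin{lemma}\label{ham}
For $u\in B_V$, the function $Hu$ is well defined and Borel, $Hu/W^2$ is
bounded, and $u$ has a pair of selectors. The operator $G$ is order preserving
on $B_V$. If $u_n,u\in B_V$ and $u_n\uparrow u$ pointwise, then
$Gu_n\uparrow Gu$ pointwise.
\end{lemma}

\begin{proof}
By \eqref{bounds}, the kernel
\[
 p(dy|t,x,a,b):=q(dy|t,x,a,b)+\big(m(t,x)+\lambda c(t,x,a,b)\big)\delta_x(dy)
\]
is nonnegative. Writing $pu:=\int_Su(t,y)\,p(dy|t,x,a,b)$, we have
$pu=\mathcal A^{\lambda c}u+mu$ and $pW\le(\rho+\kappa+2)W^2$.

Fix $(t,x)$. For Borel $v\ge0$, the function $pv$ is a supremum of integrals of
simple functions, so it is lower semicontinuous in $(a,b)$ by Assumption
\ref{A3}. Also $pW$ is continuous. If $|u|\le CW$, the choices $v=CW\pm u$ show
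that $pu$ is continuous. Hence the measurable minimax theorem applies to
$\mathcal A^{\lambda c}u$, and $Gu=\val pu$. This gives the bound on $Hu$ and
the monotonicity of $G$.

If $u_n\uparrow u$, then $pu_n\uparrow pu$. By Dini's theorem the convergence
is uniform on $A(t,x)\times B(t,x)$, so the values converge.
\end{proof}

Since $m$ is constant on flow lines, $e^{-mt}$ is an integrating factor for
\eqref{shapley}. This leads to the order preserving operator
\[
 \Gamma u(s,x):=e^{-m(T-s)}e^{\lambda g(T,x_T)}
   +\int_s^Te^{-m(t-s)}\,Gu(t,x_t)\,dt,\qquad u\in B_V,
\]
where $x_t=\phi(x,t-s)$ and $m=m(s,x)$. By Lemma \ref{ham} and Fubini's
theorem, $\Gamma u$ is finite and Borel. Let
\[
 w:=h[W,\eta,\eta],\qquad\text{so that}\qquad
 W^\eta\le w\le e^{\rho T}\sqrt W.
\]

\begin{proposition}\label{exist}
Under Assumptions \ref{A1} and \ref{A3}, the iterates $\Gamma^n0$ increase to a
solution $\varphi\in\mathbb B^{ac}_V$ of \eqref{shapley}, and $0<\varphi\le w$.
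\end{proposition}

\begin{proof}
Lemma \ref{barrier} and \eqref{bounds} give $Gw\le mw-L^\phi w$ and
$e^{\lambda g(T,\cdot)}\le w(T,\cdot)$. Hence
\[
 \Gamma w(s,x)\le e^{-m(T-s)}w(T,x_T)
   -\int_s^T\frac{d}{dt}\big[e^{-m(t-s)}w(t,x_t)\big]dt=w(s,x).
\]
Also $\Gamma0>0$, because $G0=0$. By induction,
$0\le\Gamma^n0\le\Gamma^{n+1}0\le w$. The limit $\varphi$ is Borel and satisfies
$0<\varphi\le w$. By Lemma \ref{ham} and monotone convergence,
$\varphi=\Gamma\varphi$. Evaluated along the flow line from $(s,x)$, this
identity reads
\[
 e^{-mt}\varphi(t,x_t)=e^{-mT}e^{\lambda g(T,x_T)}
   +\int_t^Te^{-mv}\,G\varphi(v,x_v)\,dv,\qquad s\le t\le T.
\]
The integrand is bounded. So $\varphi$ is absolutely continuous, has the
required terminal value, and satisfies
$L^\phi\varphi=m\varphi-G\varphi=-H\varphi$.
\end{proof}

We can now prove the main result. Its three parts together contain
\cite[Theorem 4.2]{G}.

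\begin{thm}\label{main}
Suppose that Assumptions \ref{A1} and \ref{A3} hold, and let $\varphi$ be the
solution of \eqref{shapley} given by Proposition \ref{exist}.
\begin{enumerate}[(a)]
\item The function $\varphi$ has a pair of selectors
$(\pi^{*1},\pi^{*2})\in\Pi^1_m\times\Pi^2_m$. For any such pair, with
$F=\mathcal A^{\lambda c}\varphi$ and the arguments $(t,x)$ suppressed,
\begin{align*}
 -L^\phi\varphi&=\sup_\mu\inf_\nu F(\mu,\nu)=\inf_\nu\sup_\mu F(\mu,\nu)\\
 &=\inf_\nu F(\pi^{*1},\nu)=\sup_\mu F(\mu,\pi^{*2})=F(\pi^{*1},\pi^{*2}).
\end{align*}
\item For any such pair and all $(s,x)\in[0,T]\times S$,
\begin{align*}
 \varphi(s,x)&=\sup_{\pi^1}\inf_{\pi^2}J^{\pi^1,\pi^2}(s,x)
   =\inf_{\pi^2}\sup_{\pi^1}J^{\pi^1,\pi^2}(s,x)\\
 &=\inf_{\pi^2}J^{\pi^{*1},\pi^2}(s,x)=\sup_{\pi^1}J^{\pi^1,\pi^{*2}}(s,x),
\end{align*}
whether the strategies range over $\Pi^1,\Pi^2$ or over $\Pi^1_m,\Pi^2_m$. In
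particular, the game has the value
$\mathscr J^*(0,x)=\lambda^{-1}\ln\varphi(0,x)$, and $(\pi^{*1},\pi^{*2})$ is a
saddle-point equilibrium.
\item If Assumption \ref{A2} also holds, then
$\varphi\in\mathbb B^{ac}_{V,V_1}$, and $\varphi$ is the only solution of
\eqref{shapley} in $\mathbb B^{ac}_V$, hence also in $\mathbb B^{ac}_{V,V_1}$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) This follows from Lemma \ref{ham}, \eqref{select} and \eqref{shapley}.

(b) Take $h=h[W,2\eta,2\eta]$, which is allowed because $2\eta(1+T)=1$. We have
$2|c|\le2\eta\ln W$ and $\varphi^2\le w^2\le e^{\rho T}h$. Let $\pi^1\in\Pi^1$
and $\pi^2\in\Pi^2$ be arbitrary. By (a), the expression
$L^\phi\varphi+\mathcal A^{\lambda c}\varphi$ is nonpositive under
$(\pi^1,\pi^{*2})$ and nonnegative under $(\pi^{*1},\pi^2)$. Theorem
\ref{compare} gives
\[
 J^{\pi^1,\pi^{*2}}(s,x)\le\varphi(s,x)\le J^{\pi^{*1},\pi^2}(s,x).
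\]
Since $\pi^{*1}$ and $\pi^{*2}$ are Markov, for either choice of the strategy
classes we obtain
\[
 \varphi\le\inf_{\pi^2}J^{\pi^{*1},\pi^2}
 \le\sup_{\pi^1}\inf_{\pi^2}J^{\pi^1,\pi^2}
 \le\inf_{\pi^2}\sup_{\pi^1}J^{\pi^1,\pi^2}
 \le\sup_{\pi^1}J^{\pi^1,\pi^{*2}}\le\varphi.
\]
Applying the increasing map $\lambda^{-1}\ln$ gives the assertions about
$\mathscr J$.

(c) By Lemma \ref{ham}, $|L^\phi\varphi|=|H\varphi|$ is at most a constant times
$W^2\le M_2^2M_3V_1(\phi(x,T-t))$. Thus $\varphi\in\mathbb B^{ac}_{V,V_1}$.

By Assumption \ref{A2}, $U(t,x):=M_2^4M_3^2V_1^2(\phi(x,T-t))$ is a drift
function with $U\ge W^4$. As $\frac12+\eta T\le1$, we may take
$h=h[U,\frac12,\eta]$. Then $2|c|\le\eta\ln U$ and $h\ge W^2$. Any solution
$\psi\in\mathbb B^{ac}_V$ of \eqref{shapley} therefore satisfies
$\psi^2\le Ch$ for some $C$, and it has a pair of selectors by Lemma \ref{ham}.
The proof of (b) applies to $\psi$ with this $h$, and yields
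$\psi=\sup_{\pi^1}\inf_{\pi^2}J^{\pi^1,\pi^2}=\varphi$.
\end{proof}

\begin{remark}
The drift inequality in Assumption \ref{A2} cannot simply be deleted from (c).
Take $S=\{0,1,2,4,8,\dots\}$, the constant flow, one action for each player,
and $c=g=0$. Let $0$ be absorbing, and let $x\ge1$ jump to $2x$ and to $0$,
each at rate $x$. Assumptions \ref{A1} and \ref{A3} hold with $V(x)=1+x$; put
$V_1=V^2$.

For $x\ge1$, let $F_x$ be the distribution function of a sum of independent
exponential variables with rates $2x,4x,8x,\dots$. Then $F_x(0)=0$ and
$F_x'=2x(F_{2x}-F_x)$. The sum has mean $1/x$, so $F_x(T)>0$ for $x>1/T$. Set
$\psi(t,x)=xF_x(T-t)$ and $\psi(t,0)=0$. For $x\ge1$,
\[
 H\psi(t,x)=2x^2(F_{2x}-F_x)(T-t)=-L^\phi\psi(t,x).
\]
Hence $1$ and $1+\psi$ are distinct solutions of \eqref{shapley} in
$\mathbb B^{ac}_{V,V_1}$.
\end{remark}

\end{document}
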